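# A Critical Tick Size for Independent Q-Learning Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent Q-learning market makers are known to converge when the Boltzmann temperature $\lambda$ is large. We show that convergence can fail in the plainest version of the model: $N$ dealers without memory, equally spaced spreads in $(0,1]$, certain order arrival, no inventory risk, and polynomially decreasing learning rates. For fixed $N$ and $\lambda\to0$, there is a critical tick size $\delta_*=\frac{N^2}{N-1}\lambda\ln\frac1\lambda$. If the tick is at least $(1+\varepsilon)\delta_*$ and the discount factor is fixed, the dealers converge with positive probability to a common fixed point concentrated on the lowest spread. If the tick is at most $(1-\varepsilon)\delta_*$, the common fixed point is unique, but they converge to it with probability zero, for every discount factor and initial condition. In the latter case, if there are two dealers or the tick is at most $\lambda/4$, the quote distributions almost surely have no limit. For ticks at most $\lambda/4$, this also holds in ordinary one-sided Bertrand competition.

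**Keywords:** Market making, tick size, independent reinforcement learning, non-convergence.

**JEL Classification:** C73, D43, D53.

## 1 Introduction

United States stocks moved from eighths to sixteenths in 1997, and to pennies in 2001. The usual case for a smaller tick is that undercutting becomes cheaper, so that dealers settle on narrower spreads. When quotes are set by learning algorithms, this argument needs a further premise: the algorithms must settle somewhere.

Han (2022) modeled dealers who choose ask and bid spreads by independent Q-learning with Boltzmann selection. He proved that their $Q$-values converge to a common fixed point under a condition of the form
$$(N-1)M^2\,\frac{\max|R|}{\lambda}+\gamma<1 .$$
Here $N$ is the number of dealers, $M$ the number of spreads, $R$ the expected reward, $\lambda$ the temperature and $\gamma$ the discount factor. His theoretical predictions about cooperation are computed from this fixed point. The condition is restrictive, yet his experiment with ten equally spaced spreads converges far outside it. One may therefore hope that the theorem holds at all temperatures on such grids, at least when the fixed point is unique.

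We show that it does not, and we locate the failure at low temperature. Take $N$ dealers and the spreads $\delta,2\delta,\dots,1$, with certain order arrival and no inventory risk. Set
$$\delta_*=\frac{N^2}{N-1}\,\lambda\ln\frac1\lambda .\tag{1.1}$$
For fixed $N$ and $\varepsilon$, polynomially decreasing learning rates and sufficiently small $\lambda$, we obtain the following results.

1. If $\delta\le(1-\varepsilon)\delta_*$, there is exactly one common fixed point, and the probability of converging to it is zero. This holds for every discount factor and all initial $Q$-values.
2. The constant in (1.1) is sharp. For a fixed discount factor and $\delta\ge(1+\varepsilon)\delta_*$, convergence to a common fixed point has positive probability from all initial $Q$-values.
3. In the first case, suppose that $N=2$ or $\delta\le\lambda/4$. Then the quote distributions almost surely do not converge at all. For $\delta\le\lambda/4$, the same is true when dealers quote on one side only, which is the textbook Bertrand game.

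The closest earlier work is Goll et al. (2025). They studied a deterministic model of the same algorithm in a prisoner's dilemma, and found oscillations through simulation and computed eigenvalues. Their oscillations are induced by discounting and are absent at $\gamma=0$. Our results concern the stochastic algorithm itself and include myopic dealers.

Non-convergence of related learning rules is classical in cyclic games (Benaïm and Hirsch, 1999; Leslie and Collins, 2005). In pricing, Hopkins and Seymour (2002) and Lahkar (2011) proved instability of mixed equilibria in consumer search models. In our market every order goes to the best quote, and the lowest spread is a strict Nash equilibrium. Indeed, mean-based algorithms converge almost surely to Nash or adjacent prices in standard Bertrand games (Bichler et al., 2024).

Learning dealers are also studied by Colliard et al. (2022) and Cont and Xiong (2024). Cartea et al. (2022) examine how the tick affects learned spreads. Onger and Foscari (2026) prove, in a different dealer model, that time averages under no-internal-regret learning become competitive as the tick vanishes. We know of no earlier proof that Q-learning almost surely fails to converge in the Bertrand game, and of no earlier critical tick size for its convergence.

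Section 2 describes the market, and Section 3 states the main theorems. Section 4 studies the fixed points, and Section 5 their instability. Section 6 discusses what remains open. All proofs are in the Appendix.

## 2 Dealer market

We use the market of Han (2022), with arrival probability one and zero inventory aversion. There are $N\ge2$ dealers, and we write $n=N-1$. The tick size is $\delta=1/M$ for an integer $M\ge2$. The available spreads are $K_w=w\delta$, $w=1,\dots,M$.

In each period, dealer $i$ chooses an action $c_i=(a_i,b_i)\in\{1,\dots,M\}^2$, consisting of an ask index and a bid index. One unit order arrives on each side. It is divided equally among the dealers with the lowest spread on that side. If dealer $i$ receives the shares $s_i^a$ and $s_i^b$, the reward is
$$r_i=K_{a_i}s_i^a+K_{b_i}s_i^b .$$

We also consider the *one-sided game*, in which the action is $a_i$ and the reward is $K_{a_i}s_i^a$. Statements refer to the two-sided game unless we say otherwise.

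## 3 Independent Q-learning

Each dealer keeps a table $q_i(c)$. Given the tables, the dealers choose their actions independently, with probabilities
$$\pi_i(c)=\frac{e^{q_i(c)/\lambda}}{\sum_{c'}e^{q_i(c')/\lambda}} .$$
The ask and bid marginals of $\pi_1,\dots,\pi_N$ are called the *quote distributions*. Only the chosen action is updated:
$$q_{i,t+1}(c)=q_{i,t}(c)+\alpha_t\mathbf 1_{\{c_i(t)=c\}}\Big(r_i(t)+\gamma\max_{c'}q_{i,t}(c')-q_{i,t}(c)\Big).$$
Throughout, $\gamma\in[0,1)$. The learning rates $\alpha_t\in(0,1]$ are deterministic, and $\alpha_t(1+t)^\nu$ is bounded above and away from zero for some $\nu\in(1/2,1]$. This covers the rates $\alpha_t=t_0/(t_0+t)$ used in Han's experiments.

Write $Q=(q_1,\dots,q_N)$, and let $\|\cdot\|$ be the supremum norm. Let $R_i(c;Q)$ be the expected reward of action $c$ against the policies of the rivals of $i$. Define
$$\mathcal H[Q]_i(c)=R_i(c;Q)+\gamma\max q_i,\qquad f(Q)_i(c)=\pi_i(c)\big(\mathcal H[Q]_i(c)-q_i(c)\big).$$
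Then
$$Q_{t+1}=Q_t+\alpha_t\big(f(Q_t)+\zeta_{t+1}\big),$$
where the $\zeta_t$ are bounded martingale differences. A *fixed point* is a solution of $\mathcal H[Q]=Q$. It is *common* if $q_1=\dots=q_N$. The limit in Han's theorem is a common fixed point.

**Lemma 3.1.** *Almost surely, if all quote distributions converge, then $Q_t$ converges to a fixed point.*

This standard fact holds for any finite set of spreads, on one side or two. It bears on the counterexample proposed by Han (2022, Section 4.1), in which simulated dealers in a prisoner's dilemma remain at the higher spread. That state cannot be a limit, because the strictly dominant spread has probability above one half at every fixed point. The following theorems give failures that last forever.

**Theorem 3.2.** *Fix $N\ge2$ and $\varepsilon\in(0,1)$.*

*(i) There is $\lambda_0=\lambda_0(N,\varepsilon)>0$ with the following property. Let $\lambda<\lambda_0$ and $\delta\le(1-\varepsilon)\delta_*$. Then, for every $\gamma$, there is exactly one common fixed point $Q^*$, and $\mathbb P(Q_t\to Q^*)=0$ for every $Q_0$.*

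*(ii) For every $\gamma$ there is $\lambda_1=\lambda_1(N,\varepsilon,\gamma)>0$ with the following property. Let $\lambda<\lambda_1$ and $\delta\ge(1+\varepsilon)\delta_*$. Then there is a common fixed point $Q^*$ with $\mathbb P(Q_t\to Q^*)>0$ for every $Q_0$. At $Q^*$, the lowest spread has probability at least $1-\lambda^{1/n}$ on each side.*

**Theorem 3.3.** *The constant $\lambda_0$ can be chosen so that the following also holds. Under the assumptions of Theorem 3.2(i), suppose that $N=2$ or $\delta\le\lambda/4$. Then $Q^*$ is the only fixed point. With probability one, neither $Q_t$ nor the vector of quote distributions converges.*

*If $\lambda<\lambda_0$ and $\delta\le\lambda/4$, the same conclusions hold in the one-sided game.*

For a given small tick, the conclusion of Han's theorem therefore fails at all temperatures between $(1+o(1))\frac{N-1}{N^2}\frac{\delta}{\ln(1/\delta)}$ and a constant independent of $\delta$.

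The coefficient in (1.1) also increases with $N$. If $\delta\sim4.25\,\lambda\ln(1/\lambda)$, with $\gamma$ fixed and $\lambda$ small, two dealers reach a common limit with positive probability. Three dealers almost surely do not.

## 4 Fixed points on a fine grid

At a fixed point, $q_i(a,b)$ is a function of $a$ plus a function of $b$. Hence each policy is the product of its marginals; compare Han (2022, Lemma 5.1). On either side, the marginals satisfy
$$x_{i,w}=\frac{e^{R_{i,w}/\lambda}}{Z_i},\qquad R_{i,w}=K_w\int_0^1\prod_{j\ne i}(T_{j,w}+\theta x_{j,w})\,d\theta,\qquad T_{j,w}=\sum_{v>w}x_{j,v},\tag{4.1}$$
where $Z_i$ is a normalizing constant. The integral accounts for ties, since $\int_0^1\theta^k\,d\theta=1/(k+1)$. These are the logit equilibrium equations of McKelvey and Palfrey (1995). Conversely, a solution of (4.1) for each side determines exactly one fixed point, through $q_i=R_i+\frac{\gamma}{1-\gamma}\max R_i$.

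A *symmetric* solution is one in which all dealers use the same distribution $x$. Such a solution exists by Brouwer's theorem. For a symmetric solution, drop the dealer index and put
$$G_w(\theta)=T_w+\theta x_w,\qquad R_w=K_w\int_0^1G_w^n\,d\theta,$$
$$\phi_w=K_w\int_0^1G_w^{n-1}\,d\theta,\qquad \tau_w=\frac{K_w}{\phi_w}\int_0^1\theta\,G_w^{n-1}\,d\theta\in[\tfrac12,1).$$
Let $A_{wv}$ be the expected reward of spread $w$ when one rival quotes $v$ and the other rivals draw from $x$. It equals $\phi_w$ for $v>w$, $\tau_w\phi_w$ for $v=w$, and $0$ for $v<w$. Finally, set
$$m=\max_wR_w,\qquad \ell=m/\lambda,\qquad \hat x=\max_wx_w,\qquad S=\sum_wx_w^2 .$$

**Lemma 4.1.** *Every symmetric solution satisfies the following bounds, with $C$ depending only on $N$.*

*(a) $m\ge\delta/N$, $\;T_{w-1}^n\le Nm/K_w$, and $\delta/(Cm)\le S\le\hat x\le2\delta/m$.*

*(b) $\ell+\frac Nn\ln\ell\ge\frac Nn\ln\frac1\lambda-C$.*

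*(c) $\phi_wx_w\le C\delta\min\{m/K_w,\;e^{-(m-R_w)/(2\lambda)}\}$.*

*(d) For $0<\eta<1$, the spreads with $R_w\le(1-\eta)m$ have total probability at most $Ce^{-\eta\ell/(2n)}$.*

Part (b) explains the critical tick. As $\lambda\to0$, it gives $m\ge(1-o(1))\delta_*/N$, uniformly in $\delta$. Exploration thus puts a floor under the best available reward. Common quoting of the lowest spread pays only $\delta/N$ per side, which is below this floor when the tick is too small. For $\delta\le(1-\varepsilon)\delta_*$ and $\lambda\to0$, we have
$$\ell\to\infty,\qquad m\ge(1+\varepsilon)\delta/N\quad\text{eventually}.\tag{4.2}$$

**Lemma 4.2.** *If $\delta\le(1-\varepsilon)\delta_*$ and $\lambda$ is small in terms of $N$ and $\varepsilon$, then (4.1) has exactly one symmetric solution.*

**Lemma 4.3.** *If $N=2$ or $\delta\le\lambda/4$, then every solution of (4.1) is symmetric.*

Anderson et al. (2002) proved symmetry and uniqueness results for games with rank-based payoffs and continuous actions, by comparing distribution functions. We follow that idea. On a grid, however, the comparison can overshoot when $\delta$ is large relative to $\lambda$, and most of the work goes into controlling this.

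## 5 Instability of the fixed point

The drift $f$ need not be differentiable when several actions have the largest $Q$-value. We therefore use a notion of instability that allows a Lipschitz error.

**Definition 5.1.** A fixed point $Q^*$ is *unstable* if there are a real matrix $J$ and a number $\kappa>0$ such that:

1. $J$ has an eigenvalue with real part above $\kappa$, and none with real part equal to $\kappa$.
2. On some ball around $Q^*$, the map $Q\mapsto f(Q)-JQ$ has Lipschitz constant at most $1/(2\Lambda)$, where
$$\Lambda=\Lambda(J,\kappa)=\int_0^\infty\Big(\|e^{-t(J-\kappa)}P_+\|+\|e^{t(J-\kappa)}P_-\|\Big)dt .$$

Here $P_+$ and $P_-$ are the spectral projections of $J$ for real parts above and below $\kappa$.

If $f$ is smooth near $Q^*$, it is enough that its Jacobian has an eigenvalue with positive real part.

**Lemma 5.2.** *If $\delta\le(1-\varepsilon)\delta_*$ and $\lambda$ is small in terms of $N$ and $\varepsilon$, then the common fixed point is unstable for every $\gamma$. The same holds in the one-sided game if also $\delta\le\lambda/4$.*

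Each $Q$-value is pulled toward its current target, and that target moves with the rivals' policies. Apart from one boundary case, the second effect is stronger than the first by a factor of order $\ell$. It enters with the factor $N-1$ when all dealers deviate together, and with the factor $-1$ when their deviations sum to zero. So any eigenvalue of the interaction that stays away from the imaginary axis causes instability. We find one from an explicit formula for a characteristic polynomial. In the two-sided game, the perturbations we use move the ask and bid distributions in opposite directions.

**Lemma 5.3.** *Let $M\ge4$, and let $Q^*$ be the fixed point given by the same symmetric solution of (4.1) on each side. If $Q^*$ is unstable, then $\mathbb P(Q_t\to Q^*)=0$. The same holds in the one-sided game.*

For smooth drifts, results of this type go back to Pemantle (1990). We give a direct proof that allows ties in the maximum, and we verify that the sampling noise is non-degenerate.

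## 6 Discussions and future works

In the regime of Theorem 3.2(i), solving the fixed point equation does not identify a limit of the algorithm, even though the common solution is unique. The failure needs no memory, discounting or inventory risk, and every admissible learning rate is subject to it. Studies that evaluate a tick reduction through fixed points should therefore also check stability.

Several questions remain open.

- We do not describe the limit set. In particular, we do not prove that quotes are periodic or that spreads are wider than at the fixed point.
- The constant $\lambda_0$ comes from a compactness argument and is not explicit.
- For $N\ge3$ and $\lambda/4<\delta<\delta_*$, we have not excluded limits in which the dealers use different policies.
- Above the critical tick, we prove convergence only with positive probability.

It would also be useful to know how inventory risk and elastic order flow change $\delta_*$.

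## References

Anderson, S. P., Goeree, J. K., and Holt, C. A. (2002). The logit equilibrium: A perspective on intuitive behavioral anomalies. *Southern Economic Journal*, 69(1):21–47.

Benaïm, M. and Hirsch, M. W. (1999). Mixed equilibria and dynamical systems arising from fictitious play in perturbed games. *Games and Economic Behavior*, 29:36–72.

Bichler, M., Durmann, J., and Oberlechner, M. (2024). Online optimization algorithms in repeated price competition: Equilibrium learning and algorithmic collusion. arXiv:2412.15707.

Cartea, Á., Chang, P., and Penalva, J. (2022). Algorithmic collusion in electronic markets: The impact of tick size. Working paper.

Colliard, J.-E., Foucault, T., and Lovo, S. (2022). Algorithmic pricing and liquidity in securities markets. CEPR Discussion Paper DP17606.

Cont, R. and Xiong, W. (2024). Dynamics of market making algorithms in dealer markets: Learning and tacit collusion. *Mathematical Finance*, 34(2).

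Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.

Goll, D., Heitzig, J., and Barfuss, W. (2025). Deterministic model of incremental multi-agent Boltzmann Q-learning: Transient cooperation, metastability, and oscillations. arXiv:2501.00160.

Han, B. (2022). Cooperation between independent market makers. arXiv:2206.05410.

Hopkins, E. and Seymour, R. M. (2002). The stability of price dispersion under seller and consumer learning. *International Economic Review*, 43(4):1157–1190.

Lahkar, R. (2011). The dynamic instability of dispersed price equilibria. *Journal of Economic Theory*, 146(5):1796–1827.

Leslie, D. S. and Collins, E. J. (2005). Individual Q-learning in normal form games. *SIAM Journal on Control and Optimization*, 44(2):495–514.

McKelvey, R. D. and Palfrey, T. R. (1995). Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10(1):6–38.

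Onger, M. and Foscari, L. (2026). Equilibria and learning in competitive market making. arXiv:2610.30891.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18(2):698–712.

## A Proofs of results

### A.1 Proof of Lemma 3.1

Rewards lie in $[0,2]$, so $\|Q_t\|\le\max\{\|Q_0\|,2/(1-\gamma)\}$. All action probabilities therefore exceed some $\underline\pi>0$. Since $\sum\alpha_t^2<\infty$, the tail $\omega_t=\sum_{s\ge t}\alpha_s\zeta_{s+1}$ exists and tends to zero almost surely.

Fix such a path and any vector $\bar Q$, and put $e_t=Q_t+\omega_t-\bar Q$. Coordinatewise,
$$e_{t+1}=(1-\alpha_t\pi_t)e_t+\alpha_t\pi_t\big(\mathcal H[Q_t]-\bar Q+\omega_t\big).$$
Whenever $\|\mathcal H[Q_t]-\bar Q\|\le d\|Q_t-\bar Q\|+\epsilon_t$ with $d<1$, this gives
$$\|e_{t+1}\|\le\big(1-\alpha_t\underline\pi(1-d)\big)\|e_t\|+\alpha_t\big(2\|\omega_t\|+\epsilon_t\big).\tag{A.1}$$

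If the quote distributions converge, then $R_i(\cdot\,;Q_t)$ converges to some $\bar R_i$. Take $\bar q_i=\bar R_i+\frac{\gamma}{1-\gamma}\max\bar R_i$. Then (A.1) holds with $d=\gamma$ and $\epsilon_t\to0$. Since $\sum\alpha_t=\infty$, we obtain $Q_t\to\bar Q$. By continuity, $\bar R_i=R_i(\cdot\,;\bar Q)$, so $\bar Q$ is a fixed point. ∎

### A.2 Proof of Lemma 4.1

Since $\max\{T_w,\theta T_{w-1}\}\le G_w(\theta)\le T_{w-1}$, we have
$$K_wT_w^n\le R_w\le K_wT_{w-1}^n\le NR_w .\tag{A.2}$$
Also $R_w\le K_wT_{w-1}^{n-1}(T_{w-1}-x_w/2)$. Hence the gain from undercutting satisfies
$$R_{w-1}-R_w\ge\delta\,T_{w-1}^{n-1}\Big(\frac{wx_w}2-T_{w-1}\Big),\qquad w\ge2 .\tag{A.3}$$

**(a)** The first two claims follow from (A.2) and $T_0=1$. Consequently, for $H>0$,
$$\sum_{w:\,K_w\ge Hm}x_w\le(N/H)^{1/n}.\tag{A.4}$$
With $H=2^nN$, at least half of the mass lies on at most $Hm/\delta$ spreads. The Cauchy–Schwarz inequality gives $S\ge\delta/(4Hm)$, and clearly $S\le\hat x$.

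At a spread with $R_w=m$, (A.3) gives $w\hat x\le2$; this is trivial if $w=1$. Since $w\delta\ge R_w=m$, we get $\hat x\le2\delta/m$.

**(b)** At least $M/2$ spreads have $K_w\ge1/2$, and each has probability at least $1/Z$. By (A.4),
$$1/Z\le C\delta m^{1/n}.\tag{A.5}$$
On the other hand, $Z=e^\ell/\hat x\le Ce^\ell m/\delta$. Thus $1\le Ce^\ell m^{N/n}$, which is (b).

**(c)** We first show that
$$wx_w\le C(m/K_w)^{1/n}.\tag{A.6}$$
This is a uniform bound on $w^{N/n}x_w$, so it suffices to check it where $w^{N/n}x_w$ is largest. If $w=1$, it follows from $m\ge\delta/N$. If $K_wT_{w-1}^n\le\lambda$, then $x_w\le e/Z$, and it follows from (A.5) and $K_w\le1$. Otherwise, maximality gives
$$R_{w-1}-R_w=\lambda\ln\frac{x_{w-1}}{x_w}\le\frac{N\lambda}n\ln\frac w{w-1}\le\frac{4\lambda}w\le4\delta T_{w-1}^n .$$
Then (A.3) yields $wx_w\le10T_{w-1}$, and (A.6) follows from (a).

By (A.6) and (a),
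$$\phi_wx_w\le\delta T_{w-1}^{n-1}wx_w\le C\delta\frac m{K_w},\qquad \phi_wx_w\le K_wx_w\le2\delta\frac{K_w}m\,e^{-(m-R_w)/\lambda}.$$
The first bound and the geometric mean of the two give (c).

**(d)** Each spread in question has $x_w\le\hat xe^{-\eta\ell}$. Those with $K_w<Hm$ therefore have total mass at most $2He^{-\eta\ell}$. Apply (A.4) to the others, with $H=e^{\eta\ell/2}$. ∎

### A.3 Proof of Lemma 4.2

For any $Z>0$, set $T_0=1$ and define $x_w>0$ and $T_w=T_{w-1}-x_w$ successively by
$$\lambda\ln(Zx_w)=K_w\int_0^1(T_{w-1}-sx_w)_+^n\,ds=K_w\frac{(T_{w-1})_+^N-(T_w)_+^N}{Nx_w}.$$
The left side increases from $-\infty$ to $\infty$ in $x_w$. The right side is non-increasing in $x_w$ and is $C^1$. So $x_w$ is well defined, and $T_M$ is a $C^1$ function of $Z$. Its zeros correspond exactly to the symmetric solutions.

Put $D_w=dT_w/d\ln Z$. It suffices to prove that $D_M>0$ at every zero. Fix a zero. Constants below may depend on $N$ and $\varepsilon$, and $\ell$ is large by (4.2).

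**Step 1: the tail does not drop abruptly.** We claim that there is $\eta>0$ such that, for $y\in\{\ell^{-2},\ell^{-4}\}$, the first $w$ with $T_w\le y$ has $T_w\ge\eta y$.

Otherwise $T_w<\eta T_{w-1}$ and $x_w\ge\ell^{-4}/2$, and
$$R_w\le\frac{K_wT_{w-1}^n}{N(1-\eta)} .$$
If $w=1$, (4.2) bounds this by $m/((1+\varepsilon)(1-\eta))$. If $w\ge2$, use $m\ge K_{w-1}T_{w-1}^n$. The bound is then at most $3m/(4(1-\eta))$, unless $N=w=2$. For small $\eta$, both estimates give $R_w\le(1-\eta)m$, contradicting Lemma 4.1(d).

For $N=2$, direct calculation gives
$$\ln\frac{x_2}{x_1}=\frac\delta\lambda\Big(T_2-\frac{x_1}2\Big).\tag{A.7}$$
In the remaining case $T_2\le\ell^{-2}$, while $\delta/\lambda\le2\ell$. Hence $x_2\le(1+o(1))x_1$, and so $x_1\ge1/3$. Lemma 4.1(a) now gives $\delta/\lambda\ge\ell/6$. Then (A.7) gives $x_2\le2e^{-\ell/36}$, contradicting $x_2\ge\ell^{-4}/2$. This proves the claim.

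Let $w_1<w_2<M$ be the indices obtained for $y=\ell^{-2}$ and $y=\ell^{-4}$.

**Step 2: a polynomial upper bound.** Put $a_w=n\phi_wx_w/\lambda$. Differentiating the recursion gives $D_0=0$ and
$$D_w-D_{w-1}=x_w-a_w\big(\tau_wD_{w-1}+(1-\tau_w)D_w\big).\tag{A.8}$$
For $w<M$,
$$\frac{|1-a_w\tau_w|}{1+a_w(1-\tau_w)}\le\frac{\tau_w}{1-\tau_w}\le\Big(\frac{T_{w-1}}{T_w}\Big)^{n-1}.$$
By induction, $T_w^{n-1}|D_w|\le\sum_{v\le w}x_v\le1$. In particular, $|D_{w_1}|\le(\ell^2/\eta)^{n-1}$.

**Step 3: an exponential lower bound if $D_M\le0$.** Let $w>w_1$. If $R_w>m/2$, then $m/K_w\le2\ell^{-2}$ by (A.2). Lemma 4.1(c) and $\delta/\lambda\le N\ell$ therefore give, in all cases,
$$a_w\le C\ell\max\{\ell^{-2},e^{-\ell/4}\}\le1 .$$
By (A.8), $D_{w-1}\ge0$ then implies $D_w>0$.

Suppose that $D_M\le0$. It follows that $D_w\le0$ for all $w\ge w_1$. So (A.8) gives
$$|D_{w-1}|\ge(1+a_w)|D_w|+x_w,\qquad w>w_1 .$$
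In particular, $|D_{w_2}|\ge T_{w_2}\ge\eta\ell^{-4}$.

By Step 1 and Lemma 4.1(d), the spreads in $(w_1,w_2]$ with $R_w>m/2$ have mass at least $T_{w_1}/2$. For these spreads, $\phi_w\ge R_w/T_{w-1}$ gives $a_w\ge\ell x_w/(2T_{w_1})$. Thus $\sum_{w_1<w\le w_2}a_w\ge\ell/4$, and
$$|D_{w_1}|\ge\eta\ell^{-4}e^{\ell/8}.$$
This contradicts Step 2. ∎

### A.4 Proof of Lemma 4.3

**Two dealers.** Here $A$ does not depend on the distributions, and $A+A^\top=(\min\{K_v,K_w\})_{v,w}$ is positive definite. Hopkins and Seymour (2002) used this kind of definiteness in pricing games. Let $x,x'$ be the two dealers' distributions. By (4.1),
$$0\le\lambda\sum_w(x_w-x'_w)(\ln x_w-\ln x'_w)=-(x-x')^\top A(x-x').$$
Hence $x=x'$.

**The case $\delta\le\lambda/4$.** Fix two dealers $i,j$ with $Z_i\le Z_j$. Put
$$H_w(\theta)=\prod_{k\ne i,j}(T_{k,w}+\theta x_{k,w}),\qquad \varphi_w=K_w\int_0^1H_w\,d\theta,\qquad \chi_w=K_w\int_0^1(1-\theta)H_w\,d\theta .$$
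Then $R_{i,w}=\varphi_wT_{j,w-1}-\chi_wx_{j,w}$. For $w\ge2$, we have $\min H_{w-1}\ge\max H_w$. Therefore
$$\chi_{w-1}\ge\frac{w-1}w\chi_w,\qquad R_{i,w-1}-R_{i,w}\ge\chi_wx_{j,w}-\delta .$$
With $u_{k,w}=\chi_wx_{k,w}/\lambda$ for $k\in\{i,j\}$, this implies
$$u_{i,w-1}\ge\frac{w-1}w\,e^{-1/4}\,u_{i,w}\,e^{u_{j,w}},\tag{A.9}$$
and likewise with $i$ and $j$ exchanged.

We claim that the logarithmic mean of $u_{i,w}$ and $u_{j,w}$ is always below one. This holds at $w=1$, where both numbers are at most $1/8$. Suppose it fails at some $w\ge2$, and call the two numbers $u\le u'$. Then $u'-u\ge\ln(u'/u)$, $u'\ge1$ and $u+u'\ge2$. Hence
$$ue^{u'}\ge u'e^u\ge u'+u\ge2 .$$
By (A.9), both numbers at $w-1$ are at least $2e^{-1/4}(w-1)/w$. This exceeds $1$ for $w\ge3$ and $3/4$ for $w=2$. Descending to $w=1$ gives a contradiction.

Let $\tilde x_w$ be the logarithmic mean of $x_{i,w}$ and $x_{j,w}$, and let $E_w=T_{i,w}-T_{j,w}$. Subtracting the logarithms of the two equations (4.1) gives
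$$\Big(\frac\lambda{\tilde x_w}+\varphi_w-\chi_w\Big)E_{w-1}=\lambda\ln\frac{Z_j}{Z_i}+\Big(\frac\lambda{\tilde x_w}-\chi_w\Big)E_w .$$
Both coefficients are positive, the second by the claim. Since $E_M=0$, the inequality $Z_i<Z_j$ would force $E_0>0$. But $E_0=0$. Thus $Z_i=Z_j$, and then every $E_w$ vanishes. ∎

### A.5 Proof of Lemma 5.2

By Lemma 4.2, both sides use the same distribution $x$. Consider any sequence of admissible parameters $(\lambda,\delta,\gamma)$ with $\lambda\to0$. It suffices to prove instability along a subsequence. We suppress the sequence index and pass to subsequences freely. Constants are uniform along the sequence.

If $m/\delta$ is bounded, we may assume that $m/\delta\to\bar m$, where $\bar m>1/N$ by (4.2). By Lemma 4.1(a), we may also assume that $x$ converges in total variation to a distribution $\bar x$ on the positive integers. By Lemma 4.1(d), $R_w/\delta\to\bar m$ on the support of $\bar x$. If that support is a single point $w$, then $w/N=\bar m\ge w-1$ and $w\ge2$, which forces $N=w=2$. So there are three cases:

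- **(I)** $m/\delta\to\infty$.
- **(II)** $m/\delta\to\bar m$, and the support of $\bar x$ has at least two points.
- **(III)** $N=2$, $m/\delta\to1$ and $x_2\to1$.

Only (I) occurs when $\delta\le\lambda/4$.

**Step 1: the leading operator.** For a table $y$, let $\bar y=\sum_{a,b}x_ax_by(a,b)$. Let $u$ and $v$ be the ask and bid marginals of the signed measure $x_ax_b(y(a,b)-\bar y)$. Define
$$(By)(a,b)=\frac{x_ax_b}{\delta S}\big((Au)_a+(Av)_b\big),\qquad \mathcal B(y_1,\dots,y_N)_i=\sum_{j\ne i}By_j,\qquad J=\frac{\delta S}\lambda\mathcal B .$$
Then $J$ is the derivative at $Q^*$ of the map with coordinates $x_ax_bR_i((a,b);Q)$.

The map with coordinates $x_ax_b(\gamma\max q_i-q_i(a,b))$ has Lipschitz constant at most $2\hat x^2$. The drift $f$ is the sum of these two maps and of $(\pi-\pi^*)(\mathcal H[Q]-Q)$, where $\pi^*$ is the policy at $Q^*$. The last term is a product of two locally Lipschitz functions that vanish at $Q^*$. Hence $f-J$ has Lipschitz constant at most $3\hat x^2$ on a small ball.

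Suppose we find $\kappa>0$ such that $\mathcal B$ satisfies condition 1 of Definition 5.1 and $\Lambda(\mathcal B,\kappa)\le C$. Rescaling time gives
$$3\hat x^2\,\Lambda\Big(J,\frac{\delta S}\lambda\kappa\Big)\le\frac{C\hat x^2\lambda}{\delta S}\le\frac C\ell\to0,$$
so $Q^*$ is unstable.

In the one-sided game, take $\bar y=\sum_ax_ay_a$, $u_a=x_a(y_a-\bar y)$, $(By)_a=x_a(Au)_a/\delta$ and $J=(\delta/\lambda)\mathcal B$. The Lipschitz error is at most $3\hat x$, and the corresponding product is again at most $C/\ell$.

Steps 2–4 find such a $\kappa$ in cases (I) and (II).

**Step 2: a characteristic polynomial.** In the two-sided game, put $p_w=x_w^2/S$ and consider tables $y(a,b)=x_ax_b(\psi_a-\psi_b)$. In the one-sided game, put $p=x$ and consider $y_a=x_a\psi_a$. In both games, $B$ acts on these tables through
$$\psi\mapsto\delta^{-1}A(I-p\mathbf 1^\top)\operatorname{diag}(x_w^2)\,\psi .$$
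In the two-sided game this map annihilates constants. So in both games, an eigenvector with non-zero eigenvalue gives a non-zero table.

Let $W=\delta^{-1}\operatorname{diag}(x_w^2)A$ and
$$F(z)=\det\big(I+z(I-p\mathbf 1^\top)W\big).$$
It follows that every zero $z$ of $F$ gives an eigenvalue $-1/z$ of $B$.

Put $\beta_w=x_w^2\phi_w/\delta$. The matrix $W$ is upper triangular. Its $w$th row has $\tau_w\beta_w$ on the diagonal and $\beta_w$ to the right. By the matrix determinant lemma,
$$F(z)=\det(I+zW)\,\mathbf 1^\top(I+zW)^{-1}p .$$
Solving the triangular system gives
$$F(z)=\sum_wp_w\prod_{v<w}\big(1-z(1-\tau_v)\beta_v\big)\prod_{v>w}\big(1+z\tau_v\beta_v\big).\tag{A.10}$$
Lemma 4.1(c) gives $\beta_w\le Cx_w$, so $|F(z)|\le e^{C|z|}$. By Montel's theorem, we may assume that $F\to\bar F$ locally uniformly. The limit is an entire function of exponential type, real on the real axis, with $\bar F(0)=1$.

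**Step 3: $\bar F$ has a zero off the imaginary axis.** Suppose not. Hadamard's factorization theorem gives
$$\bar F(z)=e^{\bar F'(0)z}\prod_k\big(1+z^2/r_k^2\big),\qquad r_k>0,\tag{A.11}$$
where the product may be finite or empty.

*Case (II).* The sequences $p$ and $\beta$ converge in total variation. Writing $\bar\beta$ for the limit of $\beta$, we get
$$|\bar F(z)|\le\prod_w(1+|z|\bar\beta_w)=e^{o(|z|)}.$$
Letting $z\to+\infty$ in (A.11) shows that $\bar F'(0)\le0$. On the other hand, (A.10) gives
$$F'(0)=\frac S\delta\sum_{w<v}p_wp_v\big(\tau_v\phi_v-(1-\tau_w)\phi_w\big).$$
We may pass to the limit term by term, and only pairs in the support of $\bar x$ remain. For such a pair, the limiting values satisfy
$$\frac{\phi_w}\delta T_w\le\bar m<\frac{\phi_v}\delta T_{v-1}\le\frac{\phi_v}\delta T_w .$$
Since $\tau_w,\tau_v\ge1/2$, every remaining term is positive. Thus $\bar F'(0)>0$, a contradiction.

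*Case (I).* Here $\hat x\to0$. For $g\in(0,1)$, let $w=w(g)$ be the index with $T_w\le g<T_{w-1}$. Put $\rho(g)=\phi_wx_w/\delta$. These functions are uniformly bounded, so we may assume that $\rho\to\bar\rho$ weak-$*$. Let $\Phi(g)=\int_0^g\bar\rho$.

The densities $k(g)=p_w/x_w$ are also bounded, and we may assume that $k\to\bar k$ weak-$*$. We have $\max_w\beta_w\to0$ and $\sum_{v>w}\beta_v=\int_0^{T_w}\rho$. Hence (A.10) gives, for some real $\mu$,
$$\bar F(z)=e^{\mu z}\int_0^1e^{z\Phi(g)}\bar k(g)\,dg .$$
By (A.11), the law of $\Phi(g)$ under $\bar k(g)\,dg$ must be symmetric about its mean. We show that it is not.

Since $\phi_wT_w\le R_w\le\phi_wT_{w-1}$, Lemma 4.1 gives
$$\Big|\frac{mx_w}\delta-g\rho(g)\Big|\le2\Big(1-\frac{R_w}m\Big)+C\hat x\longrightarrow0\quad\text{in }L^1(0,1).\tag{A.12}$$

In the two-sided game, $k=x_w/S$, so $\bar k(g)$ is a positive multiple of $g\bar\rho(g)$. The map $\Phi$ sends $\bar\rho(g)\,dg$ to Lebesgue measure on $[0,\Phi(1)]$. The law in question therefore has a density on this interval proportional to the generalized inverse $\Phi^{-1}$. This density is strictly increasing, so the law is not symmetric.

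In the one-sided game, $\bar k=1$. By (A.2) and Lemma 4.1(d), $K_{w(g)}/m\to g^{-n}$ in measure. By monotonicity, the convergence is also pointwise. Lemma 4.1(c) then gives $\bar\rho(g)\le Cg^n$.

For a lower bound, note that the integral of $\delta/(mx_w)$ over $[g_1,g_2]\subset(0,1)$ tends to $g_1^{-n}-g_2^{-n}$. By Cauchy–Schwarz and (A.12),
$$\int_{g_1}^{g_2}g\bar\rho(g)\,dg\ge\frac{(g_2-g_1)^2}{g_1^{-n}-g_2^{-n}} .$$
Hence $\bar\rho(g)\ge g^n/n$ almost everywhere. The law has density $1/(\bar\rho\circ\Phi^{-1})$ on $[0,\Phi(1)]$. This tends to infinity at the left endpoint and is bounded near the right endpoint. Again the law is not symmetric.

So $\bar F$ has a zero off the imaginary axis. By Hurwitz's theorem, $B$ has an eigenvalue whose real part is bounded away from zero. Its multiples by $n$ and by $-1$ are both eigenvalues of $\mathcal B$. Thus $\mathcal B$ has an eigenvalue with real part above $2\kappa_0$, for some fixed $\kappa_0>0$.

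**Step 4: a uniform bound on $\Lambda$.** For a marginal $u$ as in Step 1, let $h$ be the piecewise linear function on $[0,1]$ with $h(T_w)=\sum_{v>w}u_v$. It has $h(0)=0$ and Lipschitz constant at most $2\|y\|$. Moreover,
$$(Au)_w=K_w\int_0^1G_w^{n-1}\,h(G_w)\,d\theta .$$
Since $\phi_wx_w\le C\delta$ and $\hat x\le CS$, we get $\|\mathcal B\|\le C$.

Replace each such $h$ by its linear interpolant at $0,1/L,\dots,1$. This writes $\mathcal B=E+UV$, where $\|E\|\le C/L$, $\|U\|,\|V\|\le C$, and $V$ maps into $\mathbb C^{2N(L+1)}$. Fix $L$ so that $\|E\|\le\kappa_0/2$.

On $|z|>\kappa_0$, the functions
$$\Delta(z)=\det\big(I-V(z-E)^{-1}U\big)$$
are analytic and uniformly bounded, and they equal $1+O(1/|z|)$. We may assume that they converge locally uniformly. The limit is not identically zero. Choose $\kappa\in(\kappa_0,2\kappa_0)$ so that it has no zero on the line $\operatorname{Re}z=\kappa$.

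By the Woodbury identity and Cramer's rule, $\|(z-\mathcal B)^{-1}\|\le C/|\Delta(z)|\le C$ on this line. A Neumann series extends the bound to a strip $|\operatorname{Re}z-\kappa|\le\eta$ of fixed width. Integrating the resolvent around the two parts of the spectrum gives
$$\|e^{-t(\mathcal B-\kappa)}P_+\|+\|e^{t(\mathcal B-\kappa)}P_-\|\le Ce^{-\eta t}.$$
Hence $\Lambda(\mathcal B,\kappa)\le C$. This settles cases (I) and (II).

**Step 5: case (III).** The action $(2,2)$ is the unique maximizer of the common table, so $f$ is smooth near $Q^*$. Consider perturbations $y_1=y_2=y$ with $y(a,b)=-y(b,a)$. Since $y(2,2)=0$, the Jacobian acts on them by
$$y\mapsto\frac{\delta S}\lambda By-x_ax_b\,y .$$
This subspace is invariant. For $a<b$, we have $A_{aa}+A_{bb}-A_{ab}-A_{ba}=(K_b-K_a)/2$. The trace on the subspace is therefore
$$\sum_{a<b}\Big(\frac{x_a^2x_b^2(K_b-K_a)}{2\lambda}-x_ax_b\Big).\tag{A.13}$$

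Write $T=T_2$. Since $x_2/x_1\to\infty$, (A.7) gives $x_1\le2T$ and $\delta T/\lambda\to\infty$. In particular, $T\ge1/\ell$ eventually, and
$$\sum_{a<b}x_ax_b\le1-x_2\le3T .$$

By (A.2), every $w\ge3$ with $R_w>m/2$ satisfies $w\ge1/(3T)$. Also by (A.2), the spreads with $w>\lceil4/T\rceil$ have mass at most $T/3$. By Lemma 4.1(d), those with $R_w\le m/2$ have mass $o(T)$. So mass at least $T/2$ lies on indices $w\ge3$ with $1/(3T)\le w\le5/T$. Cauchy–Schwarz gives
$$\sum_{w\ge3}(w-2)x_w^2\ge\frac1{9T}\cdot\frac{(T/2)^2}{5/T}=\frac{T^2}{180}.$$
Keeping only the positive terms with $a=2$, we see that (A.13) is at least
$$T\Big(\frac{x_2^2}{360}\cdot\frac{\delta T}\lambda-3\Big),$$
which is eventually positive. The Jacobian thus has an eigenvalue with positive real part. ∎

### A.6 Proof of Lemma 5.3

All market parameters are fixed in this proof, and constants may depend on them.

**Step 1: the noise is non-degenerate.** Let $\Sigma(Q)$ be the conditional covariance of $\zeta_{t+1}$ given $Q_t=Q$. It is continuous in $Q$. Write $R(a,b)=R_a+R_b>0$. A vector $v$ in the kernel of $\Sigma(Q^*)$ satisfies
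$$\sum_iv_i(c_i)\big(r_i-R(c_i)\big)=0$$
for every action profile. Let $\mathcal U=\{2,\dots,M\}^2$.

First let one rival of $j$ play $(1,1)$, and vary $c_j$ in $\mathcal U$. No reward changes, and $r_j=0$. So $v_j(c)R(c)$ equals a constant $k_j$ on $\mathcal U$.

Next let dealer $i$ play $(w,w)$ with $w\in\{2,3\}$, and let all rivals play $(M,M)$. Then
$$k_i(K_w/R_w-1)=\sum_{j\ne i}k_j .$$
The ratio $R_w/K_w$ is strictly decreasing in $w$, so $k_i=0$. Hence every $v_i$ vanishes on $\mathcal U$.

Finally, let all rivals of $i$ play one action in $\mathcal U$. Then $v_i(c)(r_i-R(c))=0$ for every $c$. If $c=(1,1)$, then $r_i=2\delta>R(c)$. Otherwise $c$ has a coordinate at least $2$, and $r_i$ changes according to whether the rivals match that coordinate. In both cases $v_i(c)=0$.

Thus $\Sigma(Q^*)$ is positive definite. The same argument applies with one side.

**Step 2: an expanding function.** Take $J,\kappa,\Lambda$ and the ball $\mathcal O$ from Definition 5.1. Define
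$$V(u)=\int_0^\infty\|e^{-t(J-\kappa)}P_+u\|\,dt-\int_0^\infty\|e^{t(J-\kappa)}P_-u\|\,dt .$$
This function is positively homogeneous and $\Lambda$-Lipschitz. It satisfies
$$V(e^{\alpha(J-\kappa)}u)\ge V(u)+\int_0^\alpha\|e^{t(J-\kappa)}u\|\,dt .$$
Expanding in $\alpha$, we obtain, for all small $\alpha>0$ and all $u,g$,
$$V\big(u+\alpha(Ju+g)\big)\ge(1+\kappa\alpha)V(u)+\frac\alpha2\|u\|-\alpha\Lambda\|g\| .\tag{A.14}$$
Fix a real unit vector $u_+$ in the range of $P_+$, and put $v_+=V(u_+)>0$.

**Step 3: two copies separate.** Suppose that $\mathbb P(Q_t\to Q^*)>0$. By Lévy's zero–one law and the Markov property, there are deterministic points $y_s\to Q^*$ such that the process started from $y_s$ at time $s$ stays in $\mathcal O$ forever with probability tending to one.

Run two independent copies $Y,Y'$ from this starting point. Let $X_t=Y_t-Y'_t$, and let $\mathcal M_t$ be the martingale part of $X_t$, with $\mathcal M_s=0$.

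For $h\in(0,1)$, let $s'$ be the first time with $\sum_{s\le t<s'}\alpha_t\ge h$. Gronwall's inequality gives, for large $s$,
$$\|X_{s'}-\mathcal M_{s'}\|\le C_0h\max_{s\le t\le s'}\|\mathcal M_t\| ,$$
where $C_0$ does not depend on $h$. Fix $h$ with $2C_0h\Lambda\le v_+/4$, and put $\sigma^2=\sum_{s\le t<s'}\alpha_t^2$. The assumption on the learning rates gives $s'\le Cs$. Consequently $\sigma\to0$, and $\alpha_t\le C\sigma^2$ for all $t\ge s$.

On $[s,s']$, both copies tend uniformly to $Q^*$ in probability, by the inequalities of Doob and Gronwall. Measure time on this block by the partial sums of $\alpha_t^2/\sigma^2$. The increments of $\mathcal M/\sigma$ tend to zero uniformly, and its predictable quadratic variation at time $r\in[0,1]$ tends in probability to $2r\Sigma(Q^*)$. Under these conditions, the martingale central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4) gives weak convergence to Brownian motion with covariance $2\Sigma(Q^*)$.

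This Brownian motion is non-degenerate by Step 1. So for every fixed $H>0$, the event
$$\max_{s\le t\le s'}\|\mathcal M_t\|<2H\sigma,\qquad \|\mathcal M_{s'}-H\sigma u_+\|<\frac{H\sigma v_+}{4\Lambda}$$
has probability at least some $p_H>0$ for large $s$. On this event, $V(X_{s'})\ge H\sigma v_+/2$.

**Step 4: the separation persists.** For $t\ge s'$, put
$$\mathcal N_t=\mathcal M_t-\mathcal M_{s'},\qquad U_t=X_t-\mathcal N_t,\qquad \Pi_t=\prod_{s'\le r<t}(1+\kappa\alpha_r).$$
While both copies remain in $\mathcal O$, we have $U_{t+1}=U_t+\alpha_t(JU_t+g_t)$ with
$$\|g_t\|\le\frac{\|U_t\|}{2\Lambda}+C\|\mathcal N_t\| .$$
By (A.14),
$$\frac{V(U_t)}{\Pi_t}\ge V(X_{s'})-\Xi,\qquad \Xi=C\sum_{r\ge s'}\frac{\alpha_r\|\mathcal N_r\|}{\Pi_{r+1}} .$$

Let $t_r=\sum_{s'\le j<r}\alpha_j$. Given the history up to $s'$, the expectation of $\|\mathcal N_r\|$ is at most $C\sigma\sqrt{t_r}$. Also $\Pi_r\ge e^{\kappa t_r/2}$. Hence the conditional expectation of $\Xi$ is at most $C_1\sigma$, with $C_1$ independent of $H$ and $s$.

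Take $H=8C_1/v_+$. By Step 3 and Markov's inequality, $V(X_{s'})-\Xi\ge H\sigma v_+/4$ with probability at least $p_H/2$. On that event, if both copies stayed in $\mathcal O$, then $V(U_t)$ would tend to infinity. This is impossible, because $X_t$ is bounded and $\mathcal N_t$ converges almost surely.

So at least one copy leaves $\mathcal O$ with probability at least $p_H/2$, for all large $s$. This contradicts the choice of $y_s$. ∎

### A.7 Proof of Theorem 3.2

Part (i) follows from Lemmas 4.2, 5.2 and 5.3.

For part (ii), put
$$r^0(a,b)=\frac\delta N\big(\mathbf 1_{\{a=1\}}+\mathbf 1_{\{b=1\}}\big),\qquad q^0=r^0+\frac\gamma{1-\gamma}\max r^0,\qquad Q^0=(q^0,\dots,q^0).$$
Consider the ball $\|Q-Q^0\|\le\lambda$. On this ball, a given dealer quotes above the lowest spread on a given side with probability at most
$$\eta=e^2\delta^{-1}e^{-\delta/(N\lambda)} .$$
For small $\lambda$ we have $\delta\ge(1+\varepsilon)\delta_*\ge\lambda$. Therefore
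$$\eta\le e^2\lambda^{(1+\varepsilon N)/n},\qquad \delta\eta\le e^2\lambda^{N/n}.$$
In particular, $\eta\le\lambda^{1/n}$ for small $\lambda$.

A higher spread earns something only if all rivals avoid the lowest spread. The lowest spread earns $\delta/N$ unless some rival avoids it. Hence, for every action $c$,
$$\mathbb E\big[\,|r_i-r^0(c)|\ \big|\ c_i=c\big]\le2(\eta^n+n\delta\eta)=o(\lambda),$$
uniformly on the ball and in $\delta$.

The derivative of $R_i(c;Q)$ in a direction $y$ is
$$\frac1\lambda\sum_{j\ne i}\mathbb E\Big[\big(r_i-r^0(c)\big)\big(y_j(c_j)-\mathbb E\,y_j(c_j)\big)\ \Big|\ c_i=c\Big]=o(1)\|y\| .$$
So $\mathcal H$ is a contraction on the ball, with modulus $d=\gamma+o(1)<1$. Also $\|\mathcal H[Q^0]-Q^0\|=o(\lambda)$. Iterating $\mathcal H$ from $Q^0$ gives a common fixed point $Q^*$ with $\|Q^*-Q^0\|\le\lambda/2$.

It remains to reach $Q^*$ from an arbitrary $Q_0$. Consider an auxiliary process that uses the same updates, but always draws actions from the policies at $Q^*$. The argument for (A.1), with $d=\gamma$, shows that this process converges almost surely to $Q^*$. Hence some deterministic sequence of action profiles leads from $Q_0$ to the limit $Q^*$. Every finite part of that sequence has positive probability under the actual algorithm. Thus
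$$\mathbb P\big(\|Q_s-Q^*\|\le\lambda/8\big)>0\qquad\text{for all large }s .$$

For large $s$, Doob's inequality shows that $\sup_{t\ge s}\|\omega_t\|\le\underline\pi(1-d)\lambda/8$ with conditional probability at least $1/2$. When both events occur, apply (A.1) with $\bar Q=Q^*$ and $\epsilon_t=0$. By induction, $\|e_t\|\le\lambda/4$ and $Q_t$ stays in the ball for all $t\ge s$. The same inequality then gives $Q_t\to Q^*$. ∎

### A.8 Proof of Theorem 3.3

Decrease $\lambda_0$ so that $\lambda/4\le(1-\varepsilon)\delta_*$ for $\lambda<\lambda_0$. In each case covered by the theorem, Lemmas 4.2 and 4.3 show that (4.1) has exactly one solution. So there is exactly one fixed point $Q^*$.

By Lemma 3.1, convergence of the quote distributions implies $Q_t\to Q^*$, up to a null event. By Lemmas 5.2 and 5.3, this has probability zero. Convergence of $Q_t$ would imply convergence of the quote distributions, so it has probability zero as well. ∎
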